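# A randomized parallel algorithm for stable matching with linearly many processors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized parallel algorithm for stable matching with strict preferences, bipartite or not. Let $m$ be the total length of the preference lists. With high probability, the algorithm finds a stable matching, or reports that none exists, in $O(m^{0.456})$ time on $m$ processors. The deterministic algorithm of Feder, Megiddo and Plotkin takes $O^*(\sqrt m)$ time on $m^4$ processors. On $p\le\sqrt m$ processors our time is $m^{1+o(1)}/\sqrt p$, so a polynomial speedup is possible with a work exponent arbitrarily close to 1.

*Keywords:* Comparator networks; Parallel reachability; Stable matching

## 1. Introduction

Stable matching is solvable sequentially in time linear in the total length $m$ of the preference lists [12]. Feder, Megiddo and Plotkin [9] obtained parallel time $O^*(\sqrt m)$, where $O^*$ hides polylogarithmic factors. Their algorithm uses $m^4$ processors, so its work bound beats sequential time only if more than $m^{3.5}$ processors are available.

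Using randomization, we reduce both the time and the number of processors. We obtain time $O(m^{0.456})$ on $m$ processors, time $O(\sqrt m)$ on $m^{0.95}$ processors, and time $m^{1+o(1)}/\sqrt p$ on any $p\le\sqrt m$ processors. These bounds cover the roommates problem and the description of all stable matchings by a 2-SATISFIABILITY instance. They do not reach near-linear work.

We work with networks of comparators, following Mayr and Subramanian [16], Subramanian [18] and Feder [8]. We find a configuration that is stable except at about $k$ wires, rewire the network to make it stable, and recurse on its two sides. The rewirings are then undone one at a time, each at the cost of a few reachability computations. Correcting an approximate solution combinatorially is an idea used for rotor walks by Friedrich and Levine [11] and for flows by Mądry [15].

Section 2 defines the networks. Section 3 describes their stable configurations by cycles and shows how to undo a rewiring. Section 4 constructs almost stable configurations. Section 5 gives the general result for networks, and Section 6 applies it to stable matching.

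## 2. Comparator networks

Our model is the randomized CRCW PRAM with words of logarithmic length. A computation of work $w$ and depth $d$ takes time $O^*(w/p+d)$ on $p$ processors. Randomized statements hold with high probability, that is, with failure probability at most any prescribed inverse polynomial.

A *network* is a directed multigraph whose vertices are called *gates* and whose $M$ arcs are called *wires*. Each gate $g$ has either one input and one output $g^+$, or two inputs and two outputs $g^+,g^-$. The gate entered by a wire $e$ is $h(e)$.

For a real vector $z$ indexed by the wires, $F(z)$ has the largest input value of $g$ on $g^+$ and the smallest on $g^-$. The map $F$ is monotone, preserves the sum of the coordinates, and is non-expansive in the $\ell_1$ and $\ell_\infty$ norms. Put $\operatorname{err}(z)=\|z-F(z)\|_1$.

We identify sets of wires with 0/1 vectors. Since $\{F(z)>\theta\}=F(\{z>\theta\})$, every $z$ with entries in $[0,1]$ satisfies
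$$\operatorname{err}(z)=\int_0^1\operatorname{err}(\{z>\theta\})\,d\theta. \tag{1}$$

A set $y$ is *stable* if $F(y)=y$, and *sorted* if $g^-\in y$ implies $g^+\in y$. Its *surplus* at $g$ is the number of inputs of $g$ in $y$ minus the number of outputs in $y$. It is *balanced* if all surpluses vanish. Thus a set is stable exactly when it is sorted and balanced. A stable set and its complement are themselves networks.

A *switch* of two wires $a,b$ exchanges $h(a)$ and $h(b)$.

**Lemma 2.1.** *A sorted set $y$ can be made stable by $\operatorname{err}(y)/2$ switches.*

**Proof.** The surpluses sum to zero, and their absolute values sum to $\operatorname{err}(y)$. At a gate of surplus $s>0$, select $s$ inputs in $y$. At a gate of surplus $-s<0$, select $s$ inputs outside $y$. Pair the wires of the first kind with those of the second, and switch each pair. □

## 3. Cycle decompositions and switches

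### 3.1. Decompositions and legal trails

**Definition 3.1.** A *decomposition* is a sequence $C_1,\dots,C_r$ of directed cycles partitioning the wires, such that $g^+$ lies on a strictly earlier cycle than $g^-$ for every two-output gate $g$. We write $Y_i=C_1\cup\dots\cup C_i$.

The cycles play the role of rotations [12], and the next lemma is a form of the characterization of fixed points in [8].

**Lemma 3.2.** *Given a decomposition, the stable sets are exactly the sorted unions of its cycles.*

**Proof.** Such a union is balanced, hence stable. Conversely, let $y$ be stable. At each gate, the outputs in $y$ and the outputs in $Y_i$ are initial segments of $(g^+,g^-)$. Hence $y\cap Y_i$ has no positive surplus, and so it is balanced. Then $y\cap C_i$ is a balanced subset of a cycle, so it is empty or all of $C_i$. □

Let $y$ be stable. A closed trail disjoint from $y$, with a specified start, is *legal after $y$* if for every wire $g^-$ on it, $g^+$ belongs to $y$ or occurs earlier on the trail.

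We split trails by chronological loop erasure, as in cycle popping [21]. The current path is kept on a stack. Whenever the trail enters a gate on the stack, the resulting cycle is removed.

**Lemma 3.3.** *In the loop erasure of a legal trail containing both $g^+$ and $g^-$, the wire $g^+$ is removed strictly before $g^-$. For a trail of length $\ell$, the removed cycles can be listed in order with $O^*(\ell)$ work and $O^*(1)$ depth.*

**Proof.** When the trail returns to $g$ after using $g^+$, that wire has been removed or is removed at once. Only then is $g^-$ used.

We find the times at which cycles close by halving the time interval. The subproblem for an interval $I$ receives the stack at the start of $I$, restricted to the gates entered during $I$. The omitted gates do not affect the closing times, and the subproblem has size $O(|I|)$.

To obtain the stack at the midpoint, append the gates of the first half of $I$ and erase loops. This is done by repeatedly jumping to the last occurrence of the current gate and advancing one position, which pointer jumping implements. The two halves are then independent. Finally, the time intervals of the cycles are nested or disjoint, and each wire belongs to the innermost one containing it. □

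### 3.2. Depth-first search

A *reachability call* finds the vertices reachable from a given vertex in an acyclic digraph of size $O(M)$. Calls on disjoint graphs of total size $O(M)$ count as one call.

Ordered depth-first search of acyclic digraphs is known to be in NC [19]. To save processors we use random pivots, in the spirit of Fineman [10].

**Lemma 3.4.** *Let $i<j$ and $b\in C_j$. There is a closed trail that is legal after $Y_i$, ends with $b$, and is a union of cycles of the decomposition. It can be found with $O(\log M)$ reachability calls and additional $O^*(M)$ work and $O^*(1)$ depth.*

**Proof.** Form an acyclic digraph on the nodes $C_{i+1},\dots,C_r$. A gate $g$ gives an arc from the cycle of $g^-$ to the cycle of $g^+$, if both are nodes.

Walk around $C_j$ starting at $h(b)$. Before using a wire $g^-$, check whether the cycle of $g^+$ is a node not yet entered. If so, first walk around that cycle from $g$, recursively. This is a depth-first search. When $g^-$ is used, no unfinished cycle is earlier than the current one, so the cycle of $g^+$ is finished or lies in $Y_i$. The walk is therefore legal. Given the search tree, we obtain the walk by exchanging the two successors at each tree gate and applying list ranking.

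It remains to compute the tree. A subproblem consists of an ordered list $L$ of pending arcs and the set $U$ of unvisited nodes reachable from them. Initially $L$ lists the arcs of $C_j$.

Choose $c\in U$ uniformly, and find the nodes of $U$ that reach $c$. The search arrives at $c$ by always taking the first arc, in scanning order, that leads to such a node. Indeed, the arcs it passes over cannot lead to any of these nodes. Each arc of this path determines the next, so pointer jumping finds the path. Its arcs are tree arcs.

Let $L_1$ list the arcs passed over, in order, and let $U_1$ be the nodes of $U$ reachable from them. Let $L_2$ list the arcs of $c$, then the remaining arcs of the other path nodes from deepest to shallowest, and then the rest of $L$. Let $U_2$ be $U$ without $U_1$ and the path.

Off the path, the search processes $(L_1,U_1)$ before entering $c$ and $(L_2,U_2)$ afterwards. These subproblems are disjoint and can be solved together. The rank of $c$ in the visiting order is uniform, so, as in quicksort, the recursion has depth $O(\log M)$ with high probability. Each level needs two reachability calls. □

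### 3.3. Updating a decomposition

**Theorem 3.5.** *A decomposition can be updated after one switch with $O(\log M)$ reachability calls and additional $O^*(M)$ work and $O^*(1)$ depth.*

**Proof.** Let the switched wires be $a\in C_i$ and $b\in C_j$, with $i\le j$. If $i=j$, the switch splits $C_i$ into two cycles with no common gate, and we put these in its place.

Suppose $i<j$. Write $C_i$ as a closed trail $A$ ending with $a$, and let $B$ be the trail of Lemma 3.4. If $B$ meets no gate of $C_i$, then in the new network $BA$ is a closed trail, legal after $Y_{i-1}$.

Otherwise, let $g$ be the first gate of $B$ that lies on $C_i$. Cut both trails at $g$, writing $A=A_1A_2$ and $B=B_1B_2$, where $A_1$ or $B_1$ may be empty. In the new network
$$B_1A_2\qquad\text{and}\qquad A_1B_2$$
are closed trails. No gate has outputs in two of $A_1,A_2,B_1$. Hence the outputs of every gate occur in the same order in $B_1A_2A_1B_2$ as in $A_1A_2B_1B_2$. So the first trail is legal after $Y_{i-1}$, and the second is legal after $Y_{i-1}\cup B_1\cup A_2$.

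In either case, list $C_1,\dots,C_{i-1}$, then the cycles obtained from the new trails by Lemma 3.3, and then the unused old cycles in their old order. None of the retained old cycles contains $a$ or $b$. If $g^-$ lies on a new trail, $g^+$ precedes it by legality and Lemma 3.3. If $g^-$ lies on a retained cycle, every wire that preceded it still does. □

## 4. Almost stable sets and linear equations

Throughout this section $k$ is an integer with $40\le k\le M/3$.

**Definition 4.1.** A *split* is a sorted set $y$ with $M/20\le|y|\le 2M/3$ and $\operatorname{err}(y)=O(k\log M)$.

### 4.1. Splitting by propagation

**Proposition 4.2.** *A split can be found with $O^*(M)$ work and $O^*(M/k)$ depth.*

**Proof.** List the wires with all the $g^+$ first, and start with $y=\emptyset$. We keep $y$ sorted and keep its total positive surplus $s$ at most $k$.

In one round, for each unit of positive surplus, add to $y$ the first missing output of its gate. The total positive surplus is then still at most $s$. Next scan $k-s$ further entries of the list, adding those not yet in $y$. Each addition raises the total by at most one.

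A round takes $O^*(k)$ work and $O^*(1)$ depth, and adds at most $k$ wires. Every wire is added at most once and scanned at most once, so there are $O(M/k)$ rounds. We stop when $|y|\ge M/3$. □

The rest of this section lowers the depth to $O^*(\sqrt{M/k})$ on $M$ processors. Put $\gamma=k/M$.

Real numbers are kept to $O(\log M)$ bits, with a sufficiently large constant. The iterations below contract by a constant factor in norms within a polynomial factor of the maximum norm, so the rounding errors stay polynomially small.

### 4.2. Damped linear systems

Call a nonnegative $M\times M$ matrix $K$ *damped* if its row and column sums are at most $1-\gamma$. We need to solve systems in $I-K$ in small depth. We combine the repeated squaring of Peng and Spielman [17], the sparsification method of Cohen et al. [6], and the singular value approximation of Ahmadinejad et al. [1], and include a proof of the parallel bound.

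In this subsection $\|\cdot\|$ is the Euclidean or spectral norm. For damped $K$, define
$$\|y\|_K^2=\|y\|^2-\|Ky\|^2,$$
so that $\sqrt\gamma\,\|y\|\le\|y\|_K\le\|y\|$. We say that $K'$ *$\varepsilon$-approximates* $K$ if
$$|x^{T}(K'-K)y|\le\varepsilon\,\|x\|_{K^T}\|y\|_K\quad\text{for all }x,y.$$

The singular value decomposition gives $\|Ky\|_{K^T}\le\|y\|_K$. Expanding $\|K'y\|^2$ then gives, for $\varepsilon\le1/10$,
$$\bigl|\,\|y\|_{K'}^2-\|y\|_K^2\,\bigr|\le3\varepsilon\|y\|_K^2. \tag{2}$$
So the norms of $K$ and $K'$ agree within a factor $1+2\varepsilon$, as do those of their transposes.

We use two known results.

* *Expander decomposition* [5]. For some $\phi=1/\mathrm{polylog}\,M$, the vertices of an undirected graph on $O(M)$ vertices can be partitioned so that every part induces a graph of conductance at least $\phi$ and at most half of the edges join different parts. This takes near-linear work and $O^*(1)$ depth.
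* *Matrix Bernstein inequality* [20]. Let $Z_i$ be independent mean-zero matrices with at most $M$ rows and columns. Suppose that each $\|Z_i\|$, and also $\|\sum\mathbf E Z_iZ_i^T\|$ and $\|\sum\mathbf E Z_i^TZ_i\|$, are at most $1/s$. Then $\Pr(\|\sum Z_i\|>\delta)\le2Me^{-s\delta^2/3}$ for $\delta\le1$.

**Lemma 4.3.** *Let $K$ be damped with $n$ nonzero entries, and let $10\le1/\varepsilon=O^*(1)$. With $O^*(n+M)$ work and $O^*(1)$ depth one can find a nonnegative $\varepsilon$-approximation of $K^2$ that has $O^*(M)$ nonzero entries and whose row and column sums are at most those of $K^2$.*

**Proof.** Let $A$ be a nonnegative matrix with row sums $r_u$ and column sums $c_v$, ignoring zero rows and columns. Put $Q_A(x,y)=\sum A_{uv}(x_u-y_v)^2$. Call $A$ a *$\beta$-block* if, for all $x,y$, both
$$\sum r_u(x_u-\bar x)^2\qquad\text{and}\qquad\sum c_v(y_v-\bar y)^2$$
are at most $\beta Q_A(x,y)$, where the bars denote weighted means. A matrix of rank one is a 1-block. By Cheeger's inequality, the matrix of a bipartite graph of conductance $\phi$ is a $2\phi^{-2}$-block.

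To *thin* a block, let every row and every column draw $s$ of its entries independently, with probabilities proportional to their values. Each draw of $(u,v)$ adds $r_uc_v/(s(r_u+c_v))$ to that entry of a matrix $\hat A$. Then $\mathbf E\hat A=A$.

Normalize by dividing entry $(u,v)$ by $\sqrt{r_uc_v}$. Each draw then has norm at most $1/(2s)$. The two sums of second moments are diagonal with entries at most $1/s$. So for $s=O(\delta^{-2}\log M)$, the normalized norm of $\hat A-A$ is at most $\delta$. By Chernoff's bound, all row and column sums are also correct within a factor $1\pm\delta$.

Divide $\hat A$ by $1+\delta$, and restore the original row and column sums by adding a nonnegative matrix. Merging the prefix sums of the row deficits and the column deficits produces such a matrix, with no more entries than there are rows and columns. Its normalized norm is at most $2\delta$. The total error $E$ thus has normalized norm at most $4\delta$, and zero row and column sums. Therefore, for all $x,y,x',y'$,
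$$|x^TEy|\le4\delta\beta\sqrt{Q_A(x,x')\,Q_A(y',y)}.$$

Now let a damped matrix $V$ be a sum of $\beta$-blocks. Take $x'=V^Tx$ and $y'=Vy$. Since $Q_V(x,V^Tx)\le\|x\|_{V^T}^2$ and $Q_V(Vy,y)\le\|y\|_V^2$, the Cauchy–Schwarz inequality shows that thinning all the blocks gives a $4\delta\beta$-approximation of $V$.

We make three approximations, each with parameter $\varepsilon/6$.

1. Write $K^2$ as the sum over $w$ of column $w$ of $K$ times row $w$ of $K$. These blocks can be sampled without being formed, and thinning them leaves $O^*(n)$ entries.
2. Round the entries down to multiples of $2^{-b}$, where $b=O(\log M)$ and $M2^{-b}\le\varepsilon\gamma/6$.
3. View each bit position as an unweighted bipartite graph, and partition its edges into expanders by $O(\log M)$ rounds of expander decomposition. Every row and column lies in $O(\log^2M)$ blocks, so thinning leaves $O^*(M)$ entries.

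By (2), the result $\varepsilon$-approximates $K^2$. □

**Proposition 4.4.** *Let $K$ be damped with $O(M)$ nonzero entries. For every constant $c$, the vector $(I-K)^{-1}f$ can be computed within $M^{-c}\|f\|$ with $O^*(M)$ work and $O^*(1)$ depth.*

**Proof.** Take $J=O(\log M)$ large enough and $\varepsilon=1/(16J^2)$. Starting from $K_0=K$, let $K_{i+1}$ be the approximation of $K_i^2$ from Lemma 4.3. Since $\|K_i\|\le(1-\gamma)^{2^i}$, we may take $K_J=0$.

Given vectors $t=(t_1,\dots,t_J)$, compute
$$f_0=f,\qquad f_{i+1}=\tfrac1{\sqrt2}(I+K_i)f_i+t_{i+1},$$
$$x_J=f_J,\qquad x_i=\tfrac12f_i+\tfrac1{\sqrt2}(I+K_i)x_{i+1},$$
and put $t'_{i+1}=(K_i^2-K_{i+1})x_{i+1}$.

Suppose $t'=t$. If $(I-K_{i+1})x_{i+1}=f_{i+1}$, then $(I-K_i^2)x_{i+1}=(I+K_i)f_i/\sqrt2$, and hence $(I-K_i)x_i=f_i$. By downward induction, $x_0$ is the required vector.

It remains to show that the affine map $t\mapsto t'$ contracts. Let $|\cdot|_i$ be the norm dual to $\|\cdot\|_{K_i^T}$. It dominates the Euclidean norm. The identity $\|x\|_{K^2}^2=\|x\|_K^2+\|Kx\|_K^2$, together with (2) and duality, gives
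$$\|(I+K_i)x/\sqrt2\|_{K_i}\le(1+2\varepsilon)\|x\|_{K_{i+1}},$$
$$|(I+K_i)x/\sqrt2|_{i+1}\le(1+2\varepsilon)|x|_i.$$
The approximation property and (2) also give $|(K_i^2-K_{i+1})x|_{i+1}\le2\varepsilon\|x\|_{K_{i+1}}$.

Take $f=0$ and $T=\sum|t_i|_i$. Since $(1+2\varepsilon)^J\le2$, we obtain in turn, for $i\ge1$,
$$|f_i|_i\le2T,\qquad\|x_i\|_{K_i}\le4JT,\qquad\sum|t_i'|_i\le8\varepsilon J^2T=T/2.$$
Thus $O(\log M)$ iterations suffice. □

### 4.3. Following a smoothed fixed point

A *pinning* $\pi$ assigns values 0 or 1 to some wires. The other wires are *free*. Let $z^\pi$ be the unique vector that agrees with $\pi$ and satisfies $z_e=(1-\gamma)F(z)_e$ on the free wires. Its entries lie in $[0,1]$.

We smooth the gates with the function $\varphi(t)=\ln(1+e^t)$, used for complementarity problems by Chen and Mangasarian [4]. At a gate with input values $u,v$, the map $\tilde F$ outputs $v+\varphi(u-v)$ on $g^+$ and $u-\varphi(u-v)$ on $g^-$. One-input gates are unchanged. Put
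$$\Lambda=40\ln(2eM)/\sqrt\gamma.$$

For $\gamma\le\lambda\le1$, let $\Phi_\lambda(w)$ equal $\Lambda\pi$ on the pinned wires and $(1-\lambda)\tilde F(w)$ on the free wires. The Jacobian of $\tilde F$ is doubly stochastic. So $\Phi_\lambda$ has a damped Jacobian and contracts the maximum norm by the factor $1-\lambda$.

**Lemma 4.5.** *Let $w$ be the fixed point of $\Phi_\lambda$, and let $z$ be the fixed point of the same map with $F$ in place of $\tilde F$. Then*
$$\|w-z\|_\infty\le\|\tilde F(w)-F(z)\|_\infty\le\Lambda/40.$$

**Proof.** Put $d=w-z$, $D=\tilde F(w)-F(z)$ and $\alpha=\sqrt\lambda$. On every wire $|d_e|\le(1-\lambda)|D_e|$.

Consider a two-input gate whose inputs in $w$ differ by $t\ge0$. By convexity, sorting both input pairs does not increase the sum of $\cosh(\alpha\,\cdot)$ over the two differences. After sorting, the upper difference minus the lower one is some $\Delta\le t$.

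Smoothing adds $b=\ln(1+e^{-t})$ to the upper difference and subtracts it from the lower. This multiplies the sum by
$$\frac{\cosh(\alpha(\Delta/2+b))}{\cosh(\alpha\Delta/2)}\le e^{\alpha^2b(t/2+b)}\le e^{\lambda}.$$
Here we used $\tanh x\le\max(x,0)$, $bt\le1/e$ and $b\le\ln2$.

Let $S$ be the mean of $\cosh(\alpha D_e)$ over all wires. Sum over the gates, and apply $\cosh((1-\lambda)x)\le(\cosh x)^{1-\lambda}$ and Jensen's inequality. This gives $S\le e^\lambda S^{1-\lambda}$, so $S\le e$. Hence $\alpha\|D\|_\infty\le\ln(2eM)$. □

**Lemma 4.6.** *Given $w$ with $\|\Phi_\lambda(w)-w\|_\infty\le\lambda/50$, one can find $w'$ with $\|\Phi_\lambda(w')-w'\|_\infty\le\lambda/200$ with $O^*(M)$ work and $O^*(1)$ depth.*

**Proof.** Let $K$ be the Jacobian at $w$, let $G=(I-K)^{-1}\ge0$, and let $r=\Phi_\lambda(w)-w$. Write
$$\Phi_\lambda(w+\delta)=\Phi_\lambda(w)+K\delta+H(\delta).$$
Absolute values, products and squares of vectors are taken coordinatewise. The norm $\nu(f)=\|G|f|\|_\infty$ satisfies $\|f\|_\infty\le\nu(f)\le\|f\|_\infty/\lambda$.

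If $e$ is a free output of a gate with two input wires $u,v$, put
$$\Gamma(\delta)_e=(1-\lambda)\,\varphi''(w_u-w_v)\,(\delta_u-\delta_v)^2.$$
Put $\Gamma(\delta)_e=0$ on the other wires. Since $\varphi''=\varphi'(1-\varphi')$, the formula for the variance of a two-point distribution gives $\Gamma(\delta)\le K(\delta^2)-(K\delta)^2$.

For $\delta=Gf$ we have $K\delta=\delta-f$, so $\Gamma(\delta)\le-(I-K)(\delta^2)+2|\delta||f|$. Applying $G$ and using $\|\delta\|_\infty\le\nu(f)$ yields
$$\nu(\Gamma(Gf))\le2\nu(f)^2. \tag{3}$$

Since $|\varphi'''|\le\varphi''$, vectors $\delta,\delta'$ of maximum norm at most $1/2$ satisfy
$$|H(\delta)-H(\delta')|\le3\bigl(\sqrt{\Gamma(\delta)}+\sqrt{\Gamma(\delta')}\bigr)\sqrt{\Gamma(\delta-\delta')}.$$
By (3) and the Cauchy–Schwarz inequality, on the ball $\nu\le1/24$ we have
$$\nu\bigl(H(Gf)-H(Gf')\bigr)\le6\bigl(\nu(f)+\nu(f')\bigr)\nu(f-f').$$

As $\nu(r)\le1/50$, the map $f\mapsto r+H(Gf)$ sends this ball into the ball $\nu\le1/32$ and contracts by the factor $1/2$. The residual of $w+Gf$ is $r+H(Gf)-f$. So $O(\log M)$ iterations from $f=0$ suffice. We apply $G$ by Proposition 4.4. The resulting errors are polynomially small, because $H$ is 2-Lipschitz in the maximum norm. □

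**Proposition 4.7.** *A vector $\tilde z$ with $\|\tilde z-z^\pi\|_\infty\le1/20$ can be found with $O^*(M/\sqrt\gamma)$ work and $O^*(1/\sqrt\gamma)$ depth.*

**Proof.** The map $\Phi_1$ is constant, so its fixed point is known. We decrease $\lambda$ from 1 to $\gamma$, maintaining $w$ with residual at most $\lambda/200$. Such a $w$ is within $1/200$ of the fixed point, so $\|\tilde F(w)\|_\infty\le2\Lambda$ by Lemma 4.5.

Replace $\lambda$ by $\lambda'=\max\{\gamma,\lambda(1-1/(400\Lambda))\}$. The residual is now at most $\lambda/100\le\lambda'/50$, and Lemma 4.6 restores the invariant. After $O(\Lambda\log M)$ steps we have $\lambda=\gamma$. By Lemma 4.5, $\tilde z=w/\Lambda$ is as required. □

### 4.4. Splitting by rounding

Let $\operatorname{opt}(\pi)$ be the least error of a 0/1 vector that extends $\pi$.

**Lemma 4.8.** $\operatorname{err}(z^\pi)\le\operatorname{opt}(\pi)+2k$.

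**Proof.** Let $z=z^\pi$ and let $y$ be a 0/1 extension of $\pi$. Write $\operatorname{err}(z)=P+P'$, where $P$ comes from the pinned wires and $P'$ from the free ones. Then $P'\le\gamma M=k$. Since $z=y$ on the pinned wires, the triangle inequality gives
$$\|F(z)-F(y)\|_1\ge P+\|z-y\|_1-P'-\operatorname{err}(y).$$
Non-expansiveness now yields $P\le P'+\operatorname{err}(y)$. □

**Theorem 4.9.** *A split can be found with $O^*(M\sqrt{M/k})$ work and $O^*(\sqrt{M/k})$ depth.*

**Proof.** We use Proposition 4.7 repeatedly, first to choose a pinning and then to extend it to all the wires.

Number the wires. Let $\pi_j$ pin the set $A_j$ of the first $j$ wires to 1, and let $c_j(\theta)$ count the entries of $z^{\pi_j}$ that are at least $\theta$. The set $Z_t=\{z^{\pi_j}\ge(1-\gamma)^t\}$ is given by
$$Z_{-1}=\emptyset,\qquad Z_t=A_j\cup F(Z_{t-1}).$$
Since $F$ is monotone and preserves cardinality, the increments $|Z_t\setminus Z_{t-1}|$ are nonincreasing. For the same reason, one more pin enlarges $Z_t$ by at most $t+1$ wires. Hence
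$$c_j(\theta^4)\le4c_j(\theta),\qquad c_j(0.55)\le c_{j-1}(0.55)+2/\gamma,$$
and $2/\gamma\le M/20$.

Consider the property that at least $M/20$ entries of the computed approximation $\tilde z$ are at least $1/2$. It fails for $j=0$ and holds for $j=M$. By binary search, find $j$ such that it fails for $j-1$ and holds for $j$. Then $c_j(0.55)\le M/10$, so $c_j(0.55^4)\le2M/5$. Thus at least $3M/5$ entries of $\tilde z$ are below $0.15$.

To *refine* a pinning $\pi$ at a threshold $\theta$, pin each free wire with $\tilde z_e>\theta+1/20$ to 1, and each free wire with $\tilde z_e<\theta-1/20$ to 0. The set $\{z^\pi>\theta\}$ extends the refined pinning.

First refine $\pi_j$ at a uniform $\theta\in(0.2,0.3)$. This pins at least $M/20$ wires to 1 and at least $3M/5$ wires to 0. The set of all wires is stable, so $\operatorname{opt}(\pi_j)=0$. By (1) and Lemma 4.8, the new pinning has expected $\operatorname{opt}$ at most $20k$.

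Then refine $t=\lceil\log_{10}4M\rceil$ more times, each time recomputing $\tilde z$ and choosing $\theta$ uniformly in $(0,1)$. Each refinement raises the expected value of $\operatorname{opt}$ by at most $2k$, and leaves a free wire free with probability at most $1/10$. By Markov's inequality, with probability at least $1/2$ we end with a complete assignment $y$ of error at most $4(20+2t)k$.

The set $F(y)$ is sorted, has the same size as $y$, and has no larger error. It is therefore a split. A split can be checked, so logarithmically many parallel attempts give high probability. □

## 5. Splits and stable configurations

Let $R\ge\lceil M/p\rceil$ bound the time of one reachability call on $p$ processors.

**Theorem 5.1.** *For every integer $1\le k\le M$, a decomposition of a network with $M$ wires can be found with high probability on $p$ processors in time*
$$O^*\Bigl(kR+\min\bigl\{M/k,\ \lceil M/p\rceil\sqrt{M/k}\bigr\}\Bigr).$$

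**Proof.** We may assume $k\ge40$. A network with fewer than $3k$ wires is treated sequentially. Start at a gate with an unused output and always leave by the first unused output. The resulting trail is closed and legal. Erase its loops and repeat. This takes $O^*(k)$ time.

In a larger network, find a split $y$ by Proposition 4.2 or Theorem 4.9. Make it stable by $O^*(k)$ switches, using Lemma 2.1. Decompose $y$ and its complement recursively, in parallel. Since $y$ is sorted, the first decomposition followed by the second is a decomposition of the switched network. Undo the switches one at a time by Theorem 3.5.

The recursion has $O(\log M)$ levels, and the networks at one level have $M$ wires in total. Finding their splits takes time $O^*(M/p+M/k)$ by the first method, or $O^*(\lceil M/p\rceil\sqrt{M/k})$ by the second. All networks at one level undo their switches simultaneously and share their reachability calls, which takes time $O^*(kR)$. The number of attempts at each split, and the bound on the recursion depth in Lemma 3.4, are taken logarithmic in the original $M$. A union bound then covers all subproblems. □

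By Lemma 3.2, the decomposition describes all stable sets of the network.

## 6. Decompositions and stable matching

Consider $n$ individuals with strict preference lists of lengths $\ell_i\ge1$ and total length $m$. Acceptability is mutual. We use Subramanian's formulation [18], as stated in [9, Section 6]. It has boolean variables $x_{ir}$, $0\le r\le\ell_i$, with $x_{i0}=1$. Whenever $j$ is the $r$th choice of $i$ and $i$ is the $s$th choice of $j$, it requires
$$x_{ir}=x_{i,r-1}\wedge\neg x_{j,s-1}. \tag{4}$$
The solutions correspond bijectively to the stable matchings. Individual $i$ is matched to its $r$th choice when $x_{i,r-1}=1$ and $x_{ir}=0$.

We remove the negations by passing to the bipartite double cover, as in [7]. Introduce wires $a_{ir}$ and $b_{ir}$, called *mirrors* of each other, and write $\bar e$ for the mirror of $e$. For each equation (4), take a gate with inputs $a_{i,r-1},b_{j,s-1}$ and outputs $g^-=a_{ir}$, $g^+=b_{js}$.

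Call a set of these wires *admissible* if it obeys all these gates, contains every $a_{i0}$, and contains no $b_{i0}$. Admissible sets exist by monotonicity. If $y$ is admissible, so is $y^*=\{e:\bar e\notin y\}$. The solutions of (4) are the admissible sets with $y=y^*$.

To obtain a network in the sense of Section 2, feed the $2n$ wires $a_{i\ell_i},b_{i\ell_i}$ into Batcher's sorting network [3], which has $O(n\log^2n)$ gates. Let its outputs, in decreasing order, be $a_{10},\dots,a_{n0},b_{10},\dots,b_{n0}$. The resulting network has $M=O^*(m)$ wires.

Gates preserve the number of ones, so an admissible set sends exactly $n$ ones into the sorter. Admissible sets therefore correspond bijectively to the stable sets that contain every $a_{i0}$ and no $b_{i0}$.

**Proposition 6.1.** *Given a decomposition of this network, two reachability calls and additional $O^*(m)$ work and $O^*(1)$ depth suffice to find a stable matching or show that there is none. They also suffice to construct a 2-SATISFIABILITY instance of size $O^*(m)$ whose solutions correspond bijectively to the stable matchings.*

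**Proof.** Take one variable per wire. Require that consecutive wires of each cycle be equal, that $g^-$ imply $g^+$, that $a_{i0}=1$, and that mirrors differ. By Lemma 3.2, this is the desired instance.

We solve it by the ordering rule of Aspvall, Plass and Tarjan [2]. By Lemma 3.2, admissible sets are closed under union and intersection. Two reachability calls on the cycles find the least and the greatest admissible sets.

Give a wire rank 0 if it is in the least set, rank $\infty$ if it is outside the greatest, and otherwise the index of its cycle. For each finite $t\ge0$, the wires of rank at most $t$ form an admissible set. If two mirrors have equal rank, they agree in every admissible set, and there is no stable matching.

Otherwise put $y=\{e:\operatorname{rank}e<\operatorname{rank}\bar e\}$, so that $y=y^*$. Let $e\in y$, and let $f$ belong to the least admissible set containing $e$. By the mirror symmetry, every admissible set containing $\bar f$ contains $\bar e$. Hence
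$$\operatorname{rank}f\le\operatorname{rank}e<\operatorname{rank}\bar e\le\operatorname{rank}\bar f,$$
and $f\in y$. Thus $y$ is a union of admissible sets, and is admissible. □

For the reachability calls we use the tradeoff of Hoppenworth, Li, Mahabadi and Tarnawski [13, following Theorem 4]. In a digraph with at most $M$ vertices and arcs, and for any $1\le x\le M$, it computes a shortest-path tree with high probability using
$$O^*(Mx^{\omega-1})\text{ work}\qquad\text{and}\qquad M^{o(1)}\sqrt{M/x}\text{ depth},$$
where $\omega<2.372$ is the exponent of matrix multiplication. For reachability, the case $x=1$ is due to Jambulapati, Liu and Sidford [14].

We apply Theorem 5.1 with the following parameters. The last row uses transitive closure by repeated squaring instead of [13].

| $p$ | $x$ | $R$ | $k$ |
|---|---|---|---|
| $m$ | $m^{0.267}$ | $O(m^{0.367})$ | $m^{0.0885}$ |
| $m^{0.95}$ | $m^{0.24}$ | $O(m^{0.381})$ | $m^{0.11}$ |
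| at most $\sqrt m$ | $1$ | $m^{1+o(1)}/p$ | $\sqrt p$ |
| $m^3$ | – | $O^*(1)$ | $m^{1/3}$ |

Together with Proposition 6.1, this proves the main result.

**Theorem 6.2.** *Consider a stable matching instance, not necessarily bipartite, with strict preference lists of total length $m$. With high probability, a randomized CRCW PRAM can decide whether a stable matching exists, find one if it does, and describe all of them by a 2-SATISFIABILITY instance, within each of the following bounds:*

(i) *$O(m^{0.456})$ time on $m$ processors;*

(ii) *$O(\sqrt m)$ time on $m^{0.95}$ processors;*

(iii) *$m^{1+o(1)}/\sqrt p$ time on $p\le\sqrt m$ processors, and hence $m^{1-\varepsilon+o(1)}$ time with $m^{1+\varepsilon+o(1)}$ work for every $0<\varepsilon\le1/4$;*

(iv) *$O^*(m^{1/3})$ time on $m^3$ processors.*
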